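\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]
 {\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\bpt}{\widetilde{\mathbf{p}}}
\newcommand{\bt}{\widetilde{b}}
\newcommand{\sm}{\smallsetminus}

\begin{document}

\title{A short proof of the formula for the conditional Laplace transform
of multivariate gamma distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
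\maketitle

\begin{abstract}
This article gives a short proof of the main theorem of Bernardoff and Puig,
which expresses the Laplace transform of an infinitely divisible multivariate
gamma vector conditioned on its first coordinate. The proof consists of one
gamma integral and one substitution in a polynomial. It uses neither the joint
density nor any infinite series, and it does not need infinite divisibility.
We also prove their series formula for conditioning on $k$ coordinates,
including its convergence, and we obtain a simulation algorithm valid in every
dimension.
\end{abstract}

\section{Introduction}

The purpose of this article is to simplify the computation of the conditional
Laplace transforms on which the simulations of \cite{BP} are based. We keep the
definitions of \cite{B2006,BP}. Let $n\geqslant2$ and $[n]=\{1,\ldots,n\}$. For
$T\subset[n]$ we write $\overline{T}=[n]\sm T$,
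$\mathbf{z}^{T}=\prod_{i\in T}z_i$ and
$\partial^{T}=\prod_{i\in T}\partial/\partial\theta_i$. We write
$\mathbb{N}=\{0,1,\ldots\}$ and $(a)_l=\Gamma(a+l)/\Gamma(a)$. A polynomial of
the form $P(\bth)=\sum_{T\subset[n]}p_T\bth^{T}$ is called \emph{affine}.
Throughout, $p_\varnothing=1$, $p_i=p_{\{i\}}>0$ for all $i$, and $\lambda>0$.

A random vector $\X=(X_1,\ldots,X_n)$ in $[0,\infty)^n$ has the
\emph{multivariate gamma distribution} (mgd) $\bga_{(P,\lambda)}$ if $P$ is
positive on $[0,\infty)^n$ and the Laplace transform (Lt) of $\X$ is
\begin{equation}\label{def}
\E\,e^{-\langle\bth,\X\rangle}=P(\bth)^{-\lambda},\qquad\bth\in[0,\infty)^n.
\end{equation}
(In \cite{B2006,BP} the equality is only asked on some open set. This is
equivalent: the distribution is then carried by $[0,\infty)^n$, see
\cite{B2006}, and the equality extends by analyticity.) In particular $X_1$ has
the univariate gamma distribution
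\[
\gamma_{(p_1,\lambda)}(\mathrm{d}x)
=\frac{x^{\lambda-1}e^{-x/p_1}}{p_1^{\lambda}\,\Gamma(\lambda)}\,\mathrm{d}x,
\qquad x>0.
\]
We put $\X_T=(X_i)_{i\in T}$. For $1\leqslant k<n$, the object to be computed
is the \emph{conditional Lt}
\[
L_k(\x,\bet)=\E\bigl[e^{-\langle\bet,\X_{[n]\sm[k]}\rangle}\bigm|
\X_{[k]}=\x\bigr],\qquad
\bet=(\theta_{k+1},\ldots,\theta_n)\in[0,\infty)^{n-k}.
\]

When $p_{[n]}\neq0$, the results of \cite{BP} are written with the numbers
\[
\pt_T=-\frac{p_{\overline{T}}}{p_{[n]}},\qquad
r_T=-\frac{(\partial^{\overline{T}}P)(\bpt)}{p_{[n]}},\qquad
\text{where }\bpt=(\pt_1,\ldots,\pt_n).
\]
The $r_T$ are thus the coefficients of $P$ expanded about $\bpt$:
\begin{equation}\label{taylor}
P(\bth)=-p_{[n]}\sum_{T\subset[n]}r_T\,(\bth-\bpt)^{\overline{T}}.
\end{equation}
We have $r_\varnothing=-1$, and $r_{\{i\}}=0$ because
$\partial^{[n]\sm\{i\}}P=p_{[n]}(\theta_i-\pt_i)$. When $\pt_j\neq0$ we put
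$S_j=1+\theta_j/(-\pt_j)$, so that $\theta_j-\pt_j=(-\pt_j)S_j$.

Let us recall the criterion of \cite{B2006} for infinite divisibility. It is
not used in the proof of the main theorem.

\begin{theorem}[Bernardoff]\label{crit}
Let $\bga_{(P,\lambda)}$ be an mgd with $p_{[n]}>0$. For $T\neq\varnothing$ let
\begin{equation}\label{bdef}
\bt_T=\sum_{\pi}(|\pi|-1)!\prod_{U\in\pi}\pt_U,
\end{equation}
where $\pi$ runs over the partitions of $T$. Then $\bga_{(P,\lambda)}$ is
infinitely divisible if and only if $\pt_i<0$ for all $i$ and
$\bt_T\geqslant0$ whenever $|T|\geqslant2$.
\end{theorem}

For these infinitely divisible mgds, \cite{BP} gives a closed formula for $L_1$
in its main theorem, Theorem 27. The proof there has four stages. The joint
density is written as an $n$-fold series (Theorem 16). It is integrated to give
$L_k$ as a quotient of two series (Theorem 23, also announced as a main
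theorem). For $k=1$ these series are summed, in five steps, in terms of an
auxiliary function $\mathbf{G}$ (Theorem 24). Finally an induction identifies
$\mathbf{G}$ with the exponential (Lemma 26), and the result is expanded. We
know of no other proof for a general affine polynomial. Our proof needs none of
these stages. For fixed $\bet$, the right side of (\ref{def}) is a multiple of
a \emph{univariate} gamma Lt in $\theta_1$, and so it can be inverted at once
in that variable.

The idea of inverting a joint transform only in the conditioning variables is
classical. It is due to Bartlett \cite{Bartlett}, see also \cite{Zabell}.
Conditional Lts whose logarithm is affine in $x$ belong to the theory of cuts
in natural exponential families \cite{BarLev,BNK}. The closest earlier results
concern the special case where $P$ is a determinant. There the formula for
$L_1$ appears in Eisenbaum and Kaspi \cite[Proposition 2.3]{EK} and, in terms
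of densities, as a case of Royen \cite[Theorem 1]{Royen}. Royen also argues by
comparing Lts, with the help of Schur complements. Our point is that no matrix
structure is needed: it is enough that $P$ has degree one in $\theta_1$.

Section \ref{one} states the main theorem. Section \ref{several} treats an
arbitrary $k$, so that both results called main in \cite{BP} are covered.
Section \ref{simul} gives an application to simulation. The proofs are in
Appendix A. That of the main theorem comes first and is independent of the
others. No result of \cite{BP} is assumed.

\section{Conditional Laplace transform given one coordinate}\label{one}

Let $V=\{2,\ldots,n\}$ and $\bet=(\theta_2,\ldots,\theta_n)$, and define
\[
S=S(\bet)=\frac1{p_1}\frac{\partial P}{\partial\theta_1}
=\sum_{T\subset V}\frac{p_{\{1\}\cup T}}{p_1}\,\bth^{T}.
\]
This is the polynomial denoted by $S_{[n]\sm[1]}$ in \cite{BP}. We can now state
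the main theorem.

\begin{theorem}\label{main}
Let $\X\sim\bga_{(P,\lambda)}$, infinitely divisible or not. There is a version
of the conditional distribution of $\X_V$ given $X_1$ such that, for all $x>0$
and all $\bet\in[0,\infty)^{n-1}$,
\begin{align}
L_1(x,\bet)
&=S^{-\lambda}\exp\Bigl\{-\Bigl[\frac{P(0,\bet)}{S}-1\Bigr]
\frac{x}{p_1}\Bigr\}\label{L1}\\
&=S^{-\lambda}\exp\Bigl\{-\frac{x}{p_1S}\sum_{T\subset V}
\Bigl(p_T-\frac{p_{\{1\}\cup T}}{p_1}\Bigr)\bth^{T}\Bigr\}.\label{L2}
\end{align}
If $p_{[n]}\neq0$ and $\pt_j\neq0$ for $j\in V$, as is the case in \cite{BP},
then also
\begin{equation}\label{L3}
L_1(x,\bet)=S^{-\lambda}\exp\Bigl\{\frac{p_{[n]}}{p_1}\,x
\sum_{\varnothing\neq T\subset V}r_{\{1\}\cup T}\,(-\bpt)^{V\sm T}
\Bigl[\frac1S\prod_{j\in V\sm T}S_j-1\Bigr]\Bigr\}.
\end{equation}
\end{theorem}

\begin{remark}
Formulas (\ref{L1}), (\ref{L2}) and (\ref{L3}) are the first three formulas of
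\cite[Theorem 27]{BP}. The other two are (\ref{L3}) with $p_{[n]}/p_1$ written
as $(-\pt_V)^{-1}$ and, in the last one, with the terms coming from $-1$
gathered into one constant. The case of independent coordinates, which is set
aside in that statement, is included here.
\end{remark}

\section{Conditional Laplace transform given $k$ coordinates}\label{several}

In this section and the next one we assume, as in \cite{BP}, that $p_{[n]}>0$
and that $\bga_{(P,\lambda)}$ is infinitely divisible. By Theorem \ref{crit},
$u_i=\theta_i-\pt_i$ is positive for $\theta_i\geqslant0$. Define $R$ and the
Taylor coefficients $c_{\bal}$ by
\[
R(\mathbf{z})=\sum_{|T|\geqslant2}r_T\mathbf{z}^{T},\qquad
[1-R(\mathbf{z})]^{-\lambda}=\sum_{\bal\in\mathbb{N}^n}c_{\bal}\,
z_1^{\alpha_1}\cdots z_n^{\alpha_n}\quad\text{near }\mathbf{z}=\mathbf{0}.
\]
Let $D_T=\partial^{\overline{T}}P/p_{[n]}$, so that $D_\varnothing=1$,
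$D_{[n]}=P/p_{[n]}$ and $D_T(\mathbf{0})=-\pt_T$.

The formula for $L_k$ involves this series at $z_i=1/u_i$, which need not be
close to $0$. Its convergence there is not discussed in \cite{BP}, and we
supply it in the following lemma. The sign of the $c_{\bal}$ goes back to
\cite{B2003,B2006}. Identity (\ref{rec}) is the site-addition identity of a
polymer gas, and the induction on quotients that we base on it is borrowed from
that subject, see \cite{BFP,SS}.

\begin{lemma}\label{conv}
For $i\in T\subset[n]$ and $W=T\sm\{i\}$, we have
\begin{equation}\label{rec}
D_T=u_iD_W-\sum_{\varnothing\neq U\subset W}\bt_{U\cup\{i\}}D_{W\sm U}.
\end{equation}
All the $c_{\bal}$ are non-negative. On $[0,\infty)^n$ all the $D_T$ are
positive, and
\begin{equation}\label{series}
P(\bth)^{-\lambda}=p_{[n]}^{-\lambda}\sum_{\bal\in\mathbb{N}^n}c_{\bal}
\prod_{i=1}^{n}u_i^{-\alpha_i-\lambda}.
\end{equation}
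\end{lemma}

Inverting (\ref{series}) in the first $k$ variables only, we obtain
\cite[Theorem 23]{BP}. The series is the one used in \cite{BP}. The saving is
that the other $n-k$ variables are not inverted and then integrated back, and
that no separate expansion of the marginal density is needed.

\begin{theorem}\label{general}
Let $1\leqslant k<n$. For $\x\in(0,\infty)^k$ and $\bet\in[0,\infty)^{n-k}$ the
series
\[
\mathbf{F}_k(\x,\bet)=\sum_{\bal\in\mathbb{N}^n}c_{\bal}
\prod_{i\leqslant k}\frac{x_i^{\alpha_i}}{(\lambda)_{\alpha_i}}
\prod_{j>k}u_j^{-\alpha_j}
\]
converges, and a version of the conditional distribution satisfies
\begin{equation}\label{Lk}
L_k(\x,\bet)=\Bigl(\prod_{j>k}S_j\Bigr)^{-\lambda}\,
\frac{\mathbf{F}_k(\x,\bet)}{\mathbf{F}_k(\x,\mathbf{0})}.
\end{equation}
\end{theorem}

\section{Application to simulation}\label{simul}

In \cite{BP}, formula (\ref{L3}) is turned into algorithms for $n=2,3,4$ by a
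separate computation in each dimension. Identity (\ref{rec}) gives one
algorithm for all $n$. We denote by $\mathcal{P}(\mu)$ the Poisson distribution
with mean $\mu$, and we agree that $\gamma_{(s,0)}$ and $\mathcal{P}(0)$ are the
point mass at $0$. Let $\mathcal{A}$ consist of the pair $([n],1)$ and of the
pairs $(T,i)$ with $i\in T\subset V$. Each pair carries a shape parameter
$m_{T,i}$.

\begin{algorithm}\label{algo}
Simulation of $\bga_{(P,\lambda)}$ in dimension $n$
\begin{enumerate}
\item Set $\X=\mathbf{0}$. Set $m_{T,i}=\lambda$ if $T=\{i,\ldots,n\}$, and
$m_{T,i}=0$ otherwise.
\item For each $(T,i)\in\mathcal{A}$, in order of decreasing $|T|$, put
$W=T\sm\{i\}$ and do the following, with fresh randomness at each draw:
\begin{itemize}
\item draw $G\sim\gamma_{(s,m_{T,i})}$, where $s=\pt_W/\pt_T$, add $G$ to $X_i$,
and set $m_{T,i}=0$;
\item for each non-empty $U\subset W$, draw $N_U\sim\mathcal{P}(a_UG)$, where
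$a_U=\bt_{U\cup\{i\}}\,\pt_{W\sm U}/\pt_W$, and add $N_U$ to
$m_{W\sm\{l\in U:\,l<j\},\,j}$ for every $j\in U$.
\end{itemize}
\item Return $\X$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{exact}
The output of Algorithm \ref{algo} has distribution $\bga_{(P,\lambda)}$.
\end{proposition}

\begin{remark}
A pair $(T,i)$ uses one gamma variable and $2^{|T|-1}-1$ Poisson variables. For
$n=2$ we recover the bivariate algorithm of \cite[Section 5.2]{BP}. For $n=3,4$
the algorithm differs from those of \cite{BP}. For $n=4$ it uses $13$ gamma and
$22$ Poisson variables, against $15$ and $49$ in \cite[Section 5.4]{BP}.
\end{remark}

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\bet$ and put $A=P(0,\bet)>0$, so that $P(t,\bet)=A+p_1St$. Since $X_1>0$
almost surely, the left side of (\ref{def}) is strictly decreasing in
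$\theta_1$, hence $S>0$. Let $\ell(x)$ be the right side of (\ref{L1}). For all
$t\geqslant0$,
\begin{align*}
\E\bigl[e^{-tX_1}\ell(X_1)\bigr]
&=\frac{(p_1S)^{-\lambda}}{\Gamma(\lambda)}\int_0^\infty
x^{\lambda-1}e^{-(t+A/(p_1S))x}\,\mathrm{d}x\\
&=(A+p_1St)^{-\lambda}
=\E\bigl[e^{-tX_1-\langle\bet,\X_V\rangle}\bigr]
=\E\bigl[e^{-tX_1}L_1(X_1,\bet)\bigr].
\end{align*}
A finite measure on $[0,\infty)$ is determined by its Lt, so
$L_1(x,\bet)=\ell(x)$ for almost every $x>0$.

The version is chosen in the usual way. For $x$ outside a single null set, the
Lt of a regular conditional distribution agrees with (\ref{L1}) at all rational
$\bet$, hence at all $\bet$. The right side of (\ref{L1}) is continuous in
$(x,\bet)$, so by the continuity theorem it is also the Lt of a probability
distribution at each remaining $x$, and we use that distribution there. This
proves (\ref{L1}). Writing out the coefficients of $A-S$ gives (\ref{L2}).

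For (\ref{L3}), put $\theta_1=\pt_1$ in (\ref{taylor}). Only the sets containing
$1$ contribute, and $r_{\{1\}}=0$, so
\[
A+p_1\pt_1S=-p_{[n]}\sum_{\varnothing\neq T\subset V}r_{\{1\}\cup T}\,
(-\bpt)^{V\sm T}\prod_{j\in V\sm T}S_j.
\]
Divide by $S$ and subtract the same equality at $\bet=\mathbf{0}$, where
$A=S=S_j=1$. The left side becomes $A/S-1$, and substitution in (\ref{L1}) gives
(\ref{L3}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{conv}]
Take commuting indeterminates $y_1,\ldots,y_n$ with $y_j^2=0$. Definition
(\ref{bdef}) says that $\sum\bt_U\mathbf{y}^U=-\log(1-\sum\pt_U\mathbf{y}^U)$,
both sums being over $U\neq\varnothing$. Since
$D_T=-\sum_{U\subset T}\pt_U\bth^{T\sm U}$ and $\pt_\varnothing=-1$, we get
\[
\sum_{T}D_T\mathbf{y}^T
=\Bigl(1-\sum_{U\neq\varnothing}\pt_U\mathbf{y}^U\Bigr)\prod_j(1+\theta_jy_j)
=\exp\Bigl(\sum_ju_jy_j-\sum_{|U|\geqslant2}\bt_U\mathbf{y}^U\Bigr).
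\]
Applying the derivation $y_i\,\partial/\partial y_i$ and comparing the
coefficients of $\mathbf{y}^T$ gives (\ref{rec}).

From now on $\bth\in[0,\infty)^n$. An affine function which is non-negative on
$[0,\infty)$ has a non-negative slope, so $P>0$ gives $D_T\geqslant0$ for all
$T$. Then (\ref{rec}) and Theorem \ref{crit} give $u_iD_W\geqslant D_T$.
Descending from $D_{[n]}>0$, we see that all the $D_T$ are positive.

Put $z_i=1/u_i$. Let $\mathcal{C}$ be the class of functions of $\bth$ which
are given on all of $[0,\infty)^n$ by a convergent power series in $\mathbf{z}$
with non-negative coefficients. It is closed under products and under pointwise
convergent sums. We show by induction on $|T|$ that
$(u_iD_W/D_T)^a\in\mathcal{C}$ for all $a>0$. By (\ref{rec}),
\[
0<\frac{D_T}{u_iD_W}=1-h,\qquad
h=z_i\sum_{\varnothing\neq U\subset W}\bt_{U\cup\{i\}}\frac{D_{W\sm U}}{D_W}.
\]
If $|T|=1$ then $h=0$. Otherwise each $D_{W\sm U}/D_W$ is a telescoping product
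of quotients $D_{T'\sm\{j\}}/D_{T'}=z_j\,(u_jD_{T'\sm\{j\}}/D_{T'})$ with
$j\in T'\subset W$, and these lie in $\mathcal{C}$ by induction. Hence
$h\in\mathcal{C}$ and $0\leqslant h<1$, so
$(1-h)^{-a}=\sum_l(a)_lh^l/l!\in\mathcal{C}$.

Now take $a=\lambda$ and $T=[i]$, and multiply over $i=1,\ldots,n$. The product
$(p_{[n]}u_1\cdots u_n/P)^{\lambda}$ lies in $\mathcal{C}$, and by
(\ref{taylor}) it equals $[1-R(\mathbf{z})]^{-\lambda}$. Two power series which
agree for all small positive $z_1,\ldots,z_n$ are identical, so its
coefficients are the $c_{\bal}$. This gives $c_{\bal}\geqslant0$ and
(\ref{series}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
For bounded $\x$ there is a constant $C$ such that
$x_i^l/(\lambda)_l\leqslant C(-\pt_i)^{-l}$ for all $l$, and we have
$u_j\geqslant-\pt_j$. So $\mathbf{F}_k$ is dominated term by term by a multiple
of the series (\ref{series}) at $\bth=\mathbf{0}$. It is therefore finite and
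continuous, and $\mathbf{F}_k\geqslant c_{\mathbf{0}}=1$. Put
\[
f_{\bet}(\x)=p_{[n]}^{-\lambda}\,\mathbf{F}_k(\x,\bet)
\prod_{i\leqslant k}\frac{x_i^{\lambda-1}e^{\pt_ix_i}}{\Gamma(\lambda)}
\prod_{j>k}u_j^{-\lambda}.
\]
All terms are non-negative, so we may integrate them one by one. By
(\ref{series}),
\[
\int_{(0,\infty)^k}e^{-\langle\mathbf{t},\x\rangle}f_{\bet}(\x)\,\mathrm{d}\x
=P(\mathbf{t},\bet)^{-\lambda}
=\E\bigl[e^{-\langle\mathbf{t},\X_{[k]}\rangle}L_k(\X_{[k]},\bet)\bigr],
\qquad\mathbf{t}\in[0,\infty)^k.
\]
By uniqueness of Lts, $f_{\mathbf{0}}$ is the density of $\X_{[k]}$ and
$L_k(\cdot,\bet)=f_{\bet}/f_{\mathbf{0}}$ almost everywhere. This is
(\ref{Lk}), and the version is chosen as in the proof of Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exact}]
By Lemma \ref{conv}, $-\pt_T=D_T(\mathbf{0})>0$, so $s>0$ and $a_U\geqslant0$.
Fix $\bth\in[0,\infty)^n$, put $S_T=D_T/D_T(\mathbf{0})$, and follow the
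quantity
\[
M=e^{-\langle\bth,\X\rangle}\prod_{(T,i)\in\mathcal{A}}
\bigl(S_{T\sm\{i\}}/S_T\bigr)^{m_{T,i}}
\]
along the algorithm. After step 1 the product telescopes and
$M=P(\bth)^{-\lambda}$. The treatment of $(T,i)$ only increases shapes attached
to smaller sets, so at the end all shapes are zero and
$M=e^{-\langle\bth,\X\rangle}$. It remains to check that the treatment of a pair
preserves $\E M$.

Let $m$ be the current value of $m_{T,i}$ and let $q_U=S_{W\sm U}/S_W$. By
telescoping, the treatment replaces the factor $(S_W/S_T)^m$ of $M$ by
$e^{-\theta_iG}\prod_Uq_U^{N_U}$. Divide (\ref{rec}) by $D_W$, subtract its value
at $\bth=\mathbf{0}$ and multiply by $s$. This gives
\[
S_T/S_W=1+sw,\qquad w=\theta_i+\sum_{\varnothing\neq U\subset W}a_U(1-q_U).
\]
Given the earlier draws, the mean of the new factor is therefore
$\E\,e^{-wG}=(1+sw)^{-m}=(S_W/S_T)^m$, as required.
\end{proof}

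\end{document}
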